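# Purification of Contaminated Deep Convolutional Neural Networks Without the Initialization: Exact Recovery of Every Weight-Decay Stationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known guarantees for purifying a contaminated neural network treat one hidden layer, use the random initialization as side information, and require each kernel to have more entries than there are training patches. We show that weight decay removes all three restrictions. Take a convolutional neural network (CNN) of any fixed depth with a bounded smooth activation, at any stationary point of the weight-decayed loss in mean-field scaling. Let an adversary control each weight independently with probability $\epsilon<1/2$. We give an algorithm, with polynomial cost per round, that converges geometrically to the exact weights of every layer. It uses the contaminated weights and the training set, and it needs no labels if the network classifies that set with a margin. The data are arbitrary. The required fan-in is logarithmic in the number of kernels, polynomial in the inverse weight decay, and independent of the number of training examples. The threshold $1/2$ is sharp. Given only unlabeled inputs from outside the training set, one pass restores the network function up to a small error on all inputs, also for ReLU networks with bounded weights. In residual networks, depth can replace fan-in.

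## I. Introduction

Convolutional neural networks are trained once and then stored, transmitted and executed many times, often on hardware that their owner does not control. Their weights can be altered at any of these stages. Some alterations are accidental. Others are chosen, as when an attacker edits weights to insert a backdoor [1] or flips those memory cells that happen to be vulnerable [2]. Purification asks whether the trained network has enough redundancy for such changes to be undone.

Gao and Lafferty [3] introduced this problem and related it to decoding by linear programming [4]. Gradient descent moves each neuron within the span of the training inputs, so $\ell_1$ regression can remove the noise once the initialization is subtracted. They analyzed one fully connected hidden layer and left deeper networks open. Lu, Huang and Wang [5] extended the method to a one-hidden-layer CNN with $p$ kernels of size $k$, trained on $n$ Gaussian inputs with $m$ disjoint patches each. Their guarantee requires the initialization, $k\gg mn$, $p\gg(mn)^3$, and a contamination rate $\epsilon\ll(mn)^{-1/2}$. Their experiments suggest that purification also works for several layers and with inputs from outside the training set. Computational limits of the underlying regression problem are studied in [6]. Other approaches add redundancy on purpose, through stored recovery data [7] or constraints imposed on the weights [8].

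The span argument stops working at $mn=k$, since the patches then typically span all of $\mathbb R^k$. Practical CNNs are far beyond this point. We use a different source of redundancy. With weight decay, a stationary kernel is an *average* of patches with bounded coefficients. Such averages form a set of small complexity however many patches there are, so a constrained $\ell_1$ regression recovers the preactivations approximately. The stationarity equations, read from the output layer downward, then turn these preactivations into better coefficients. Alternating the two steps drives the error to zero.

Our contributions are the following.

- We recover all layers of a deep CNN exactly at every stationary point, for every $\epsilon<1/2$ with adversarial values and every $\epsilon<1$ with balanced additive noise. Nothing is assumed about the initialization, optimizer, Hessian or data distribution. The required fan-in does not depend on $m$ or $n$ (Theorem 2).
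- Unlabeled inputs from outside the training set suffice to restore the function approximately on every input. The number needed does not grow with the width (Theorem 3).
- Sufficiently deep residual CNNs can be recovered exactly with kernels of any size, even if a random $49\%$ of their blocks are overwritten (Theorem 4).
- Lower bounds show that the threshold $1/2$, a growing fan-in, the margin condition and weight decay are all needed (Theorem 5).

Several ingredients are known. The stationarity identity is used to explain predictions in [9] and to reconstruct training data from clean weights in [10], [11]. Stationary weights are expressed through activations, by a pseudoinverse, in [12]. Regression with random error positions and adversarial values is studied in [13], and our complexity bounds follow [14]. The contraction argument is in the spirit of determining nodes for dissipative equations [15].

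Section II formulates the problem, and Section III gives the algorithm. Section IV contains the guarantees, and Section V concludes. Three lemmas are proved in the Appendix.

## II. Problem Formulation

A network with weights $\theta=(W^1,\dots,W^L)$ is trained on examples $(x_s,y_s)$, $s\in[n]$, with $x_s\in[-1,1]^d$. We observe a contaminated copy $\Theta$ and want $\theta$. For any array, $\|\cdot\|_\infty$ is the largest absolute entry. For $v\in\mathbb R^k$ we write $|v|_1=\frac1k\sum_r|v_r|$.

### A. CNN model

Layer $l$ has $p_l$ kernels $W^l_j\in\mathbb R^{k_l}$, each applied to $m_l$ patches. We call $k_l$ the fan-in. With $h^0=x$,

$$
g^l_{ji}=\frac1{k_l}\langle W^l_j,P^l_ih^{l-1}\rangle,\qquad h^l=\psi(g^l)\in\mathbb R^{p_lm_l},\qquad f(x)=\frac1{m_L}\sum_i g^L_{1i},\tag{1}
$$

where $p_L=1$. Each row of the patch matrix $P^l_i$ is a coordinate vector or zero. This allows overlap, strides, padding and dense layers. Up to scaling and the choice of $\psi$, the network of [5] is a case with $L=2$. Let $J=\sum_lp_l$ be the number of kernels.

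Fix a constant $K\ge1$ with two properties.

1. $|\psi|\le K$, and both $\psi$ and $\psi'$ are $K$-Lipschitz.
2. For $l\ge2$, each coordinate of $h^{l-1}$ occurs at most $Kk_lm_l/(p_{l-1}m_{l-1})$ times in the patches of layer $l$.

One can take $K=1$ for $\tanh$ with dense layers, disjoint tilings, or size-preserving convolutions of stride one. A smooth unbounded activation such as GELU can be modified outside the range of its training preactivations. Then $K$ depends on that range.

### B. Corrupted model

We observe $\Theta^l_j=W^l_j+z^l_j$, where the noise follows one of two models.

- **Model A (arbitrary values).** Each weight is marked independently with probability $\epsilon<1/2$. An adversary who knows the marks, the data and $\theta$ changes the marked weights at will. Set $\tau=1-2\epsilon$.
- **Model B (balanced additive noise).** The entries of $z$ are independent. Each is nonzero with probability at most $\epsilon<1$, and is as likely to be positive as negative. Set $\tau=1-\epsilon$.

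The marks in Model A and the noise in Model B are independent of the data and of $\theta$. Model A contains the model of [5] for $\epsilon<1/2$.

In both models the adversary may afterwards overwrite a further fraction $\epsilon_0$ of every kernel, at positions of its choice. Some layers may be free of contamination. We write $k$ for the smallest fan-in among the others.

## III. Purification of Deep CNN Algorithm

### A. CNN model training

The training objective is

$$
\mathcal L(\theta)=\frac1n\sum_{s=1}^n\ell(f(x_s),y_s)+\frac\lambda2\sum_{l=1}^L\frac{\|W^l\|_F^2}{p_lk_l},\qquad 0<\lambda\le1.\tag{2}
$$

The derivative $\ell'$ in the first argument is bounded by one and is 1-Lipschitz, as for the logistic and Huber losses.

Equations (1) and (2) use mean-field scaling [16]. Duplicating all hidden channels changes neither the function nor the penalty, so $\lambda$ has the same meaning at every width. We do not specify a training algorithm, and the weights may end arbitrarily far from where they started. We only require the gradient of (2) to be zero or small.

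### B. Design matrices

The design matrix of layer $l$ collects its input patches:

$$
A^l=\frac1{m_ln}\big[P^l_ih^{l-1}(x_s)\big]_{i\in[m_l],\,s\in[n]}\in\mathbb R^{k_l\times m_ln}.
$$

Thus $\|A^lu\|_\infty\le K\|u\|_\infty$. Define the coefficients

$$
c^l_{jis}=-\frac{p_lm_l}{\lambda}\,\frac{\partial\ell(f(x_s),y_s)}{\partial g^l_{ji}(x_s)}.
$$

Write $c^l_j$ for the slice belonging to kernel $j$, and $c^l(s)$ for the slice belonging to example $s$. The chain rule gives

$$
\nabla_{W^l_j}\mathcal L=\frac{\lambda}{p_lk_l}\big(W^l_j-A^lc^l_j\big).
$$

We call $\theta$ **$\zeta$-stationary** if

$$
\|W^l_j-A^lc^l_j\|_\infty\le\zeta\quad\text{for all }l,j.\tag{3}
$$

Stationary points have $\zeta=0$. Backpropagation reads

$$
c^L_{1is}=-\frac{\ell'(f(x_s),y_s)}\lambda,\qquad c^{l-1}(s)=\psi'(g^{l-1}(x_s))\odot S^l\big(W^l,c^l(s)\big),\tag{4}
$$

where

$$
S^l(W,c)=\frac{p_{l-1}m_{l-1}}{p_lk_lm_l}\sum_{i,j}c_{ji}(P^l_i)^TW_j,\qquad \|S^l(W,c)\|_\infty\le K\|W\|_\infty\|c\|_\infty.\tag{5}
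$$

The inequality follows from the second property of $K$.

We call $\theta$ **$B$-bounded** if $B\ge1/\lambda$ and all weights and coefficients lie in $[-B,B]$. Theorem 1 shows that stationarity implies such a bound.

### C. Robust recovery for CNN purification

Each round solves the $\ell_1$ regressions of [3], [5], with the coefficients confined to a box. It then moves the center of the box and halves its radius. Below, $\operatorname{clip}$ is entrywise projection onto $[-B,B]$.

**Algorithm 1: Purification of a deep CNN**

*Input:* $\Theta$, the training set, $\lambda$, $B$, and a number of rounds $T$.

Set $\hat c=0$ and $\rho=B$. Repeat the following steps $T$ times.

1. *Forward sweep.* Start from $\hat h^0=x$. For $l=1,\dots,L$, build $\hat A^l$ from $\hat h^{l-1}$. For each $j$ compute
$$
\hat u^l_j\in\operatorname*{arg\,min}_{\|u-\hat c^l_j\|_\infty\le\rho}|\Theta^l_j-\hat A^lu|_1,\qquad \hat W^l_j=\hat A^l\hat u^l_j.\tag{6}
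$$
Obtain $\hat g^l$, $\hat h^l$ and finally $\hat f$ from $\hat W$ by (1).
2. *Backward sweep.* Set $\hat c^L_{1is}=-\ell'(\hat f(x_s),y_s)/\lambda$. For $l=L,\dots,1$, set $\widetilde W^l_j=\hat A^l\hat c^l_j$ and, if $l>1$,
$$
\hat c^{l-1}(s)=\operatorname{clip}\Big(\psi'(\hat g^{l-1}(x_s))\odot S^l\big(\widetilde W^l,\hat c^l(s)\big)\Big).
$$
3. Replace $\rho$ by $\rho/2$.

*Output:* $\widetilde\theta=(\widetilde W^1,\dots,\widetilde W^L)$.

A round costs one forward pass, one backward pass, and one linear program per kernel with $m_ln+k_l$ variables.

The backward sweep propagates through $\widetilde W$ rather than $\hat W$. This matters because (6) controls only the average error of a kernel. It could leave all outgoing weights of some channel wrong.

## IV. Theoretical Recovery Guarantee

We first state the property of the design matrices on which the analysis rests. Let

$$
\mathcal Z^l=\{A^lu:\|u\|_\infty\le1\},\qquad \eta=4K\sqrt{\frac{\log(2J/\delta)}k}+2K\epsilon_0,
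$$

where $0<\delta<1$.

**Lemma 1.** *Fix any network and any inputs. With probability at least $1-\delta$, for all $l,j$, all $v\in\mathcal Z^l$ and all $\mu>0$,*

$$
|z^l_j-\mu v|_1-|z^l_j|_1\ge\mu\big(\tau|v|_1-\eta\big).\tag{7}
$$

The proof is in Appendix A. Unlike the design conditions of [3], [5], inequality (7) needs no rank deficiency and no lower bound on singular values. The price is the additive term $\eta$. Since (7) holds at all scales $\mu$ on a single event, that price shrinks with the box.

The next theorem bounds the coefficients and the errors of the two sweeps. Put

$$
Q=\frac{9K^2B}{\tau},\qquad \Gamma=(4K^3BQ)^L=\Big(\frac{36K^5B^2}{\tau}\Big)^L.
$$

**Theorem 1.**

*(a) If $\zeta\le1$, every $\zeta$-stationary point is $B$-bounded with $B=(2K^3/\lambda)^{2^{L-1}}$.*

*(b) Assume (7) and $\|\theta\|_\infty\le B$. Run a forward sweep with $\|\hat c\|_\infty\le B$ and $0<\rho\le B$. Suppose that each kernel has some vector $c^l_j$ with*
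$$
\|c^l_j\|_\infty\le B,\qquad\|c^l_j-\hat c^l_j\|_\infty\le\rho,\qquad|W^l_j-A^lc^l_j|_1\le\zeta.
$$
*Then, for every $l$,*
$$
\sup_{x\in[-1,1]^d}\|\hat g^l(x)-g^l(x)\|_\infty\le Q^l(\rho\eta+\zeta).\tag{8}
$$
*This part does not use differentiability of $\psi$.*

*(c) Let $\theta$ be $\zeta$-stationary and $B$-bounded. Suppose $\|\hat g^l(x_s)-g^l(x_s)\|_\infty\le e$ for all $l,s$. After the backward sweep, for every $l$,*
$$
\|\hat c^l-c^l\|_\infty+\|\widetilde W^l-W^l\|_\infty\le(4K^3B)^L(e+\zeta).\tag{9}
$$

*Proof of Theorem 1.* (a) Let $b_l=\max(1,\|c^l\|_\infty)$, so $b_L\le1/\lambda$. By (3), $\|W^l\|_\infty\le2Kb_l$. By (4) and (5), $b_{l-1}\le2K^3b_l^2$. Hence $2K^3b_l\le(2K^3/\lambda)^{2^{L-l}}$, which bounds both weights and coefficients.

(b) Let $e_l$ be the left side of (8), with $e_0=0$. Fix a kernel of layer $l$ and drop its indices. With $\alpha=Ke_{l-1}$, we have $\|(\hat A-A)u\|_\infty\le\alpha\|u\|_\infty$. The vector $c$ is feasible in (6), so

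$$
|\Theta-\hat A\hat u|_1\le|\Theta-\hat Ac|_1\le|z|_1+\zeta+B\alpha.
$$

Also $\|\hat u\|_\infty\le2B$, and

$$
\Theta-\hat A\hat u=z-A(\hat u-c)+(W-Ac)-(\hat A-A)\hat u.
$$

Together these give

$$
|z-A(\hat u-c)|_1-|z|_1\le2\zeta+3B\alpha.
$$

Since $A(\hat u-c)\in2\rho\mathcal Z^l$, inequality (7) with $\mu=2\rho$ yields

$$
\tau|A(\hat u-c)|_1\le2\rho\eta+2\zeta+3B\alpha.
$$

Using $\tau\le1$, we obtain

$$
|\hat W-W|_1\le|A(\hat u-c)|_1+\zeta+2B\alpha\le\frac{2\rho\eta+3\zeta+5B\alpha}{\tau}.
$$

On any input, the preactivations of this kernel are therefore off by at most $K|\hat W-W|_1+B\alpha$. Thus

$$
e_l\le\frac{3K}{\tau}(\rho\eta+\zeta)+\frac{6K^2B}{\tau}e_{l-1},
$$

and (8) follows by induction.

(c) Let $\gamma_l=\|\hat c^l-c^l\|_\infty$, $w_l=\|\widetilde W^l-W^l\|_\infty$ and $E=Be+\zeta$. At the output, $\gamma_L\le e/\lambda\le E$. The identity

$$
\widetilde W^l_j-W^l_j=\hat A^l(\hat c^l_j-c^l_j)+(\hat A^l-A^l)c^l_j+(A^lc^l_j-W^l_j)
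$$

gives $w_l\le K\gamma_l+KE$. By bilinearity of $S^l$ and $\|\hat c^l\|_\infty\le B$,

$$
\big\|S^l(\widetilde W^l,\hat c^l(s))-S^l(W^l,c^l(s))\big\|_\infty\le KB(w_l+\gamma_l).
$$

Clipping cannot increase the distance to $c^{l-1}$. Hence (4) gives

$$
\gamma_{l-1}\le K^2B(w_l+\gamma_l)+Ke\cdot KB^2\le K^2BM_l,\qquad M_l:=E+\gamma_l+w_l.
$$

The bound on $w_l$ gives $M_l\le2K(\gamma_l+E)$. Therefore $M_L\le4KE$ and $M_{l-1}\le4K^3BM_l$. Since $E\le B(e+\zeta)$, this proves (9). ∎

Part (c) shows that a stationary network is a Lipschitz function of its training preactivations, with a constant free of all dimensions. No matrix is inverted, so repeated examples, duplicate channels and a singular Hessian are harmless. Combining (b) and (c) gives the main result.

**Theorem 2 (exact purification).** *Let the training set be arbitrary, and let $\theta$ be $\zeta$-stationary and $B$-bounded. Under Model A or Model B, assume*

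$$
k\ge(32K\Gamma)^2\log\frac{2J}\delta,\qquad\epsilon_0\le\frac1{16K\Gamma}.\tag{10}
$$

*With probability at least $1-\delta$, for every choice of the adversary and every $T\ge1$ with $B2^{-T}\ge4\Gamma\zeta$, Algorithm 1 satisfies*

$$
\|\widetilde\theta-\theta\|_\infty\le B2^{-T}.
$$

*In particular, if $\theta$ is stationary, the output converges to $\theta$.*

*If moreover $y_s\in\{\pm1\}$ and $y_sf(x_s)>Q^L(B\eta+\zeta)$ for all $s$, the labels need not be supplied.*

*Proof of Theorem 2.* Work on the event of Lemma 1. This event concerns only the true design matrices, so it serves for every round. By (10), $\Gamma\eta\le1/4$.

Round $t$ has radius $\rho_t=2^{1-t}B$. We claim that $\|\hat c-c\|_\infty\le\rho_t$ at its start. This holds for $t=1$ because $\theta$ is $B$-bounded.

Suppose the claim holds for some $t\le T$. By Theorem 1(b), all preactivation errors after the forward sweep are at most $Q^L(\rho_t\eta+\zeta)$. By Theorem 1(c), the errors in the new $\hat c$ and in $\widetilde\theta$ are at most

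$$
\Gamma(\rho_t\eta+2\zeta)\le\frac{\rho_t}4+\frac{\rho_T}4\le\frac{\rho_t}2.
$$

This proves the claim for $t+1$ and, at $t=T$, the stated bound.

The first forward sweep uses no labels. By (8), its output is within $Q^L(B\eta+\zeta)$ of $f$. Under the margin condition, $\operatorname{sign}\hat f(x_s)=y_s$ for every $s$, and these signs can be used from then on. ∎

By Theorem 1(a), Theorem 2 applies to **every** stationary point, including saddles and non-isolated minima. For fixed $K$ and $L$, the fan-in condition is

$$
k\ge\operatorname{poly}(1/\lambda,1/\tau)\,\log(2J/\delta).
$$

Neither $m$ nor $n$ appears, so the network may have far fewer weights than training examples. The complexity of the task enters through $\lambda$. A task that forces $\lambda$ to shrink with $n$, such as memorizing random labels, brings back a dependence on $n$.

We next replace the training set by unlabeled inputs from the same source.

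**Theorem 3 (purification by non-training inputs).** *Let $\psi$ be bounded by $K$ and $K$-Lipschitz, with $\psi(0)=0$. It need not be differentiable. Let the training inputs be independent draws from a distribution $\mathcal D$ on $[-1,1]^d$. Suppose training returns weights with $\|\theta\|_\infty\le B$ that satisfy (3) for some coefficients bounded by $B$, where $B\ge1$.*

*Run one forward sweep, with $\hat c=0$ and $\rho=B$, on $N$ new independent inputs from $\mathcal D$. With probability at least $1-2\delta$,*

$$
\sup_{x\in[-1,1]^d}|\hat f(x)-f(x)|\le Q^L(B\eta+B\Delta+\zeta),\qquad\Delta=4(2KB)^L\sqrt{\frac{\log(2dL/\delta)}{\min(n,N)}}.
$$

*Proof of Theorem 3.* Let $A'^l$ and $\mathcal Z'^l$ be the analogues of $A^l$ and $\mathcal Z^l$ for the new inputs. Lemma 2 in Appendix B shows that, with probability at least $1-\delta$, every point of $\mathcal Z^l$ is within $|\cdot|_1$-distance $\Delta$ of $\mathcal Z'^l$. This holds for all layers of all networks with weights bounded by $B$.

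Each kernel therefore has a vector $c'$ with $\|c'\|_\infty\le B$ and $|W^l_j-A'^lc'|_1\le\zeta+B\Delta$. Condition on both samples and on $\theta$. Apply Lemma 1 to the new inputs, and then Theorem 1(b). ∎

Theorem 3 covers ReLU networks whose weights are bounded by some $B_0\ge1$. Their preactivations are at most $B_0^L$ in absolute value, so ReLU can be truncated there. Recursion (4) bounds the coefficients for any choice of slopes in $[0,1]$ at the kinks.

The conclusion holds on all inputs, so it also bounds the effect of any trigger planted through the contamination. A backdoor learned from poisoned training data is part of $\theta$, and we do not claim to remove it.

The preceding results need a large fan-in. In a residual CNN, depth can supply the redundancy instead. Consider $L$ blocks with $p$ channels, $m$ positions and a common fan-in $k$ of any size:

$$
h^l_{ji}=h^{l-1}_{ji}+\frac1{Lk}\langle W^l_j,P_i\psi(h^{l-1})\rangle,\qquad f=\frac{\langle\beta,h^L\rangle}{pm}.\tag{11}
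$$

Here $h^0$ is a fixed function of $x$, and the readout $\beta$ is fixed with $\|\beta\|_\infty\le1$. The constant $K$ is as in Section II. The penalty in (2) becomes $\frac{\lambda}{2Lpk}\sum_l\|W^l\|_F^2$.

With $q^l=-(pm/\lambda)\,\partial\ell/\partial h^l$, stationarity means

$$
W^l_j=\mathcal T^l_j(\theta):=\frac1{mn}\sum_{i,s}q^l_{ji}(x_s)\,P_i\psi(h^{l-1}(x_s)).
$$

Regularity in depth of weight-decayed residual networks is familiar from their Hamiltonian description [17]. We use the fact that *differences* of $\mathcal T$ are regular too.

Split the blocks into groups $G$ of consecutive indices with $w\le|G|<2w$. Starting from $\theta_0=0$, iterate entrywise

$$
\theta^l_{t+1}=\operatorname{clip}\Big(\mathcal T^l(\theta_t)+\operatorname*{median}_{l'\in G}\big(\Theta^{l'}-\mathcal T^{l'}(\theta_t)\big)\Big),\qquad l\in G.\tag{12}
$$

Each step needs one gradient evaluation on the labeled training set.

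**Theorem 4 (residual networks).** *Let $\theta$ be stationary for (11), with $B\ge\max(\|\theta\|_\infty,1/\lambda)$. There is a constant $C=C(K,B)\ge1$ with the following property. If $1\le w\le L/C$ and each weight position is contaminated in fewer than half of the blocks of each group, then*

$$
\|\theta_t-\theta\|_\infty\le B2^{-t}\quad\text{for all }t.
$$

*Under Model A with $\epsilon_0=0$ and $w=\lfloor L/C\rfloor$, this holds with probability at least $1-\delta$ once $L\ge C'(K,B)\,\tau^{-2}\log(2pk/\delta)$. The same is true if entire blocks are marked independently with probability $\epsilon$.*

*Proof of Theorem 4.* Let $\rho=\|\theta_t-\theta\|_\infty$ and $D^l=\mathcal T^l(\theta)-\mathcal T^l(\theta_t)$. Lemma 3 in Appendix C gives $\|D^{l+1}-D^l\|_\infty\le C_0\rho/L$, with $C_0=C_0(K,B)\ge1$.

At an uncontaminated entry, $\Theta^{l'}-\mathcal T^{l'}(\theta_t)=D^{l'}$. Such entries form a strict majority of the group, so the median lies between the smallest and largest of them. It is thus within $2wC_0\rho/L$ of $D^l$. With $C=4C_0$, the new error is at most $\rho/2$.

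By Hoeffding's inequality, the majority condition fails with probability at most $pk(L/w)e^{-w\tau^2/2}$. This uses only independence across blocks. Since $L/w\le2C$, the stated depth makes the bound at most $\delta$. ∎

Finally we show that the main hypotheses cannot be dropped.

**Theorem 5 (limits).** *In Model A, the following hold for all algorithms, efficient or not.*

*(a) If $\epsilon=1/2$ and $\theta\ne\theta'$ are stationary for the same data, one of them is recovered with probability at most $1/2$.*

*(b) For $\lambda<1/2$, there are data and a stationary one-hidden-layer $\tanh$ network, with $p$ kernels of size $k$, whose weights are recovered with probability at most $\exp(-\frac p2\epsilon^{4\lambda^2k+2})$. For fixed $\epsilon>0$ and large $p$, exact recovery thus requires $k=\Omega(\lambda^{-2}\log p)$.*

*(c) For $L=1$ and odd $k$, there is a family of stationary networks with zero training error on which every label-free algorithm has worst-case error*
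$$
\mathbb E\sup_x|\hat f(x)-f(x)|\ge\epsilon\min\Big(1,\frac1{6\lambda\sqrt k}\Big).
$$

*(d) Suppose $\lambda=0$ and gradient descent starts from unknown i.i.d. Gaussian weights. If a first-layer kernel has more than $m_1n$ marked entries, the adversary can make exact recovery have probability zero.*

*Proof of Theorem 5.* (a) The adversary replaces the marked entries of either network by those of the other. The two observations have the same law. Such pairs exist whenever $\psi$ is odd, $L\ge2$ and $W^L\ne0$: negate the last two layers.

In the remaining parts, the adversary sets every marked entry to zero.

(b) Use one patch, the logistic loss, and one example with label $1$. Its input $x$ has $r=\lfloor4\lambda^2k\rfloor+1$ ones and is zero elsewhere. Consider the plane on which all kernels equal $ux$ and all output weights equal $b$. There the objective is

$$
\ell\big(b\tanh(ur/k),1\big)+\tfrac\lambda2(b^2+u^2r/k).
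$$

Along $b=u\sqrt{r/k}$, its second-order term at zero is $(\lambda-\frac12\sqrt{r/k})b^2<0$. A minimizer on the plane therefore has $u,b\ne0$. The full gradient at a point of this plane lies in the plane, so the minimizer is stationary.

Negating a kernel together with its output weight preserves stationarity. Choose these $p$ signs uniformly. Each sign is hidden completely with probability $\epsilon^{r+1}$, independently. The average success probability is at most $(1-\epsilon^{r+1}/2)^p$.

(c) Use one patch, the logistic loss, and all inputs in $\{\pm1\}^k$. The labels are $\operatorname{sign}\langle\sigma,x\rangle$ for a uniform $\sigma\in\{\pm1\}^k$. By strong convexity and symmetry, the stationary point is $W=t\sigma$. With $U=|\langle\sigma,x\rangle|/k$ for uniform $x$, equation (3) gives

$$
t=\frac1\lambda\,\mathbb E\frac{U}{1+e^{tU}}>0.
$$

In particular, the training error is zero. If $t\le1$, then $t\ge\mathbb EU/(4\lambda)\ge1/(6\lambda\sqrt k)$, by the Khintchine bound $\mathbb EU\ge(2k)^{-1/2}$.

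Reversing $\sigma$ on the marked set $I$ leaves the observation unchanged and moves $f$ by $2t|I|/k$ in supremum norm. The expected error is therefore at least $\epsilon t$.

(d) Some unit vector supported on the marked entries is orthogonal to all training patches. The kernel's component along it keeps its initial Gaussian value and affects nothing else in training. That value is independent of the observation. ∎

Part (c) shows that zero training error cannot replace the margin in Theorem 2. It also shows that the rate $k^{-1/2}$ in Theorem 3 cannot be improved, even when the input distribution is known exactly.

## V. Conclusion

Weight decay gives a CNN enough redundancy to be purified without its initialization, at any fixed depth and for any number of training examples. The training set yields exact recovery up to the sharp contamination threshold $1/2$. Unlabeled inputs from outside it yield uniform approximate recovery of the function.

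These results do not contain those of [3], [5], which treat training without weight decay. We prove exact recovery only for smooth activations. The constants grow rapidly with depth and are far from practical values, and we report no experiments. Exact recovery for ReLU on generic data, and the optimal dependence on depth and $\lambda$, remain open.

## References

[1] S. Hong, N. Carlini, and A. Kurakin, "Handcrafted backdoors in deep neural networks," *NeurIPS*, 2022.

[2] F. Yao, A. S. Rakin, and D. Fan, "DeepHammer: Depleting the intelligence of deep neural networks through targeted chain of bit flips," *USENIX Security*, 2020.

[3] C. Gao and J. Lafferty, "Model repair: Robust recovery of over-parameterized statistical models," arXiv:2005.09912, 2020.

[4] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, 2005.

[5] H. Lu, Z. Huang, and R. Wang, "Purification of contaminated convolutional neural networks via robust recovery: An approach with theoretical guarantee in one-hidden-layer case," arXiv:2407.11031, 2024.

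[6] I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia, "Information-computation tradeoffs for noiseless linear regression with oblivious contamination," arXiv:2510.10665, 2025.

[7] J. Ponader et al., "MILR: Mathematically induced layer recovery for plaintext space error correction of CNNs," arXiv:2010.14687, 2020.

[8] Z. Lu, M. Cho, Q. Jin, and W. Xu, "Repair brain damage: Real-numbered error correction code for neural network," arXiv:2602.00076, 2026.

[9] C.-K. Yeh, J. S. Kim, I. E. H. Yen, and P. Ravikumar, "Representer point selection for explaining deep neural networks," *NeurIPS*, 2018.

[10] N. Haim, G. Vardi, G. Yehudai, O. Shamir, and M. Irani, "Reconstructing training data from trained neural networks," arXiv:2206.07758, 2022.

[11] Y. Shen, Z. Wang, J. Qian, and Q. Lei, "Data reconstruction: Identifiability and optimization with sample splitting," arXiv:2602.08723, 2026.

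[12] A. Jacot, E. Golikov, C. Hongler, and F. Gabriel, "Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity," *NeurIPS*, 2022.

[13] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," *NeurIPS*, 2021.

[14] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, 2002.

[15] C. Foias and R. Temam, "Determination of the solutions of the Navier–Stokes equations by a set of nodal values," *Math. Comp.*, 1984.

[16] P.-M. Nguyen and H. T. Pham, "A rigorous framework for the mean field limit of multilayer neural networks," *Math. Stat. Learn.*, 2023.

[17] H. Owhadi, "Do ideas have shape? Idea registration as the continuous limit of artificial neural networks," *Physica D*, 2023.

[18] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014, Ch. 26.

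## Appendix: Proof

Throughout, $\xi_r$ are independent uniform signs. We use symmetrization and two standard inequalities [18].

- *Contraction.* If each $\phi_r$ is $a$-Lipschitz and $V$ is bounded, then $\mathbb E\sup_{v\in V}\sum_r\xi_r\phi_r(v_r)\le a\,\mathbb E\sup_{v\in V}\sum_r\xi_rv_r$.
- *Bounded differences.* If $F$ is a function of independent variables and changing the $r$-th moves $F$ by at most $d_r$, then $\mathbb P(F\ge\mathbb EF+u)\le\exp(-2u^2/\sum_rd_r^2)$.

### A. Proof of Lemma 1

For an uncontaminated layer, (7) is immediate. Fix a kernel of a contaminated layer, and first take $\epsilon_0=0$. Define random functions

$$
\phi_r(v)=\begin{cases}(1-2\cdot\mathbf 1\{r\text{ is marked}\})\,|v|&\text{in Model A},\\ \mathbf 1\{z_r=0\}\,|v|-\operatorname{sign}(z_r)\,v&\text{in Model B},\end{cases}
$$

with $\operatorname{sign}(0)=0$. They are independent, are 1-Lipschitz, and vanish at zero. They satisfy $\mathbb E\phi_r(v)\ge\tau|v|$. For all $\mu>0$ and all admissible noise values,

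$$
|z_r-\mu v|-|z_r|\ge\mu\phi_r(v).
$$

This is the triangle inequality in Model A and convexity in Model B. It remains to bound

$$
F=\sup_{v\in\mathcal Z^l}\frac1{k_l}\sum_r\big(\mathbb E\phi_r(v_r)-\phi_r(v_r)\big).
$$

By symmetrization and contraction,

$$
\mathbb EF\le\frac2{k_l}\,\mathbb E\sup_{v\in\mathcal Z^l}\langle\xi,v\rangle=\frac2{k_lm_ln}\sum_{i,s}\mathbb E\big|\langle\xi,P^l_ih^{l-1}(x_s)\rangle\big|\le\frac{2K}{\sqrt{k_l}}.
$$

This is the step at which the number of patches disappears.

Changing one $\phi_r$ moves $F$ by at most $2K/k_l$. With probability at least $1-\delta/J$, therefore,

$$
F\le\frac K{\sqrt{k_l}}\Big(2+\sqrt{2\log(J/\delta)}\Big)\le4K\sqrt{\frac{\log(2J/\delta)}k}.
$$

Take a union bound over the kernels.

An entry overwritten afterwards contributes at least $-\mu|v_r|\ge\mu(\phi_r(v_r)-2K)$. These entries cost at most $2K\epsilon_0\mu$ in (7). ∎

### B. Additional lemma for Theorem 3

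**Lemma 2.** *In the setting of Theorem 3, with probability at least $1-\delta$,*
$$
\max_{w\in\mathcal Z^l}\ \min_{w'\in\mathcal Z'^l}|w-w'|_1\le\Delta
$$
*for all $l$ and all networks with $\|\theta\|_\infty\le B$.*

*Proof.* For $\|v\|_\infty\le1$, let

$$
F_{\theta,v}(x)=\frac1{m_lk_l}\sum_i\big|\langle v,P^l_ih^{l-1}(x)\rangle\big|\in[0,K].
$$

Write $\mathbb E_n$ and $\mathbb E'_N$ for the two sample averages. Then $\max_{w\in\mathcal Z^l}\langle v,w\rangle/k_l=\mathbb E_nF_{\theta,v}$, and likewise for $\mathcal Z'^l$. By the minimax theorem, every $w\in\mathcal Z^l$ satisfies

$$
\min_{w'\in\mathcal Z'^l}|w-w'|_1=\max_{\|v\|_\infty\le1}\Big(\frac{\langle v,w\rangle}{k_l}-\mathbb E'_NF_{\theta,v}\Big)\le\Delta_l:=\sup_{\theta,v}(\mathbb E_n-\mathbb E'_N)F_{\theta,v}.
$$

For a function class $\mathcal H$, let $R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_s\xi_sh(x_s)$. Define

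$$
\mathcal H_0=\operatorname{conv}\{x\mapsto\pm x_r:r\in[d]\},\qquad\mathcal H_l=\operatorname{conv}\{\pm\psi(Bh):h\in\mathcal H_{l-1}\}.
$$

These classes are symmetric and contain zero. By induction, every coordinate of $h^l$ belongs to $\mathcal H_l$.

The bound for finite classes [18] gives $R_n(\mathcal H_0)\le\sqrt{2\log(2d)/n}$. Contraction and $\psi(0)=0$ give $R_n(\mathcal H_l)\le2KB\,R_n(\mathcal H_{l-1})$.

Each $F_{\theta,v}$ is an average of functions $|h|$ with $h\in\mathcal H_{l-1}$. Put $M=\min(n,N)$. Symmetrizing each sample and contracting once more, we get

$$
\mathbb E\Delta_l\le4(2KB)^{L-1}\sqrt{2\log(2d)/M}.
$$

By bounded differences, $\Delta_l\le\mathbb E\Delta_l+K\sqrt{\log(L/\delta)/M}\le\Delta$ with probability at least $1-\delta/L$. A union bound over $l$ finishes the proof. ∎

### C. Additional lemma for Theorem 4

**Lemma 3.** *For the network (11), let $\|\theta\|_\infty,\|\theta'\|_\infty\le B$ and $\rho=\|\theta-\theta'\|_\infty$, where $B\ge1/\lambda$. Then $D^l=\mathcal T^l(\theta)-\mathcal T^l(\theta')$ satisfies $\|D^{l+1}-D^l\|_\infty\le C_0(K,B)\rho/L$.*

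*Proof.* All norms are $\|\cdot\|_\infty$, taken also over the examples. Implied constants depend only on $K$ and $B$. Primed states belong to $\theta'$. Backpropagation gives

$$
q^L=-\frac{\ell'(f,y)}\lambda\,\beta,\qquad q^{l-1}=q^l+\frac1L\psi'(h^{l-1})\odot S(W^l,q^l),\tag{13}
$$

with $S$ as in (5). From (11),

$$
\|h^l-h'^l\|\le\Big(1+\frac{KB}L\Big)\|h^{l-1}-h'^{l-1}\|+\frac{K\rho}L,
$$

so $\|h^l-h'^l\|=O(\rho)$. From (13), $\|q^l\|$ and $\|q'^l\|$ are at most $Be^{K^2B}$. Moreover $\|q^L-q'^L\|=O(\rho)$, and

$$
\|q^{l-1}-q'^{l-1}\|\le\Big(1+\frac{K^2B}L\Big)\|q^l-q'^l\|+O(\rho/L).
$$

Hence $\|q^l-q'^l\|=O(\rho)$.

Substitute these bounds into (11) and (13). The increments $h^l-h^{l-1}$ and $q^{l+1}-q^l$ are $O(1/L)$, and they differ from their primed versions by $O(\rho/L)$. The same holds for the increments of $a^l=\psi(h^l)$, because

$$
a^l-a^{l-1}=(h^l-h^{l-1})\odot\int_0^1\psi'\big((1-u)h^{l-1}+uh^l\big)\,du
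$$

and $\psi'$ is bounded and Lipschitz.

Finally, $\mathcal T^l(\theta)=\mathcal M(q^l,a^{l-1})$ for a fixed bilinear map with $\|\mathcal M(q,a)\|\le\|q\|\,\|a\|$. Therefore

$$
\mathcal T^{l+1}(\theta)-\mathcal T^l(\theta)=\mathcal M(q^{l+1}-q^l,a^l)+\mathcal M(q^l,a^l-a^{l-1}).
$$

In each term, one factor is $O(1)$ and changes by $O(\rho)$ when $\theta$ is replaced by $\theta'$. The other is $O(1/L)$ and changes by $O(\rho/L)$. The total change is $O(\rho/L)$. ∎
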